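# Continuous Information Bottleneck Semigroups and the Gaussian Renormalization Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** For jointly Gaussian variables, optimal information bottleneck (IB) encoders can be chained without loss of optimality, and the resulting semigroup is a soft-cutoff renormalization group (RG). Kline and Palmer found this structure and asked whether other IB problems share it. We answer the question for continuous flows. Take any pair $(X,Y)$ with finite symmetrized mutual information. Consider a Markov chain of representations, each IB-optimal for every earlier one, whose predictions of $Y$ vary continuously. We prove that the chain removes independent Brownian increments from a sufficient statistic of $X$. If it compresses all the way, that statistic is Gaussian and the chain is a soft-cutoff RG with the Litim regulator. If the trade-off parameters obey any composition law, it is $\beta_1\beta_2/(\beta_1+\beta_2-a)$ for some $a\ge1$. Every such $a$ occurs. The Kline–Palmer value $a=1$ occurs exactly when the channel from $X$ to $Y$ is Gaussian up to sufficient statistics. Flows with jumps also exist, and we do not classify them.

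## I. INTRODUCTION

The renormalization group owes much of its usefulness to the fact that coarsening can be done in installments. A large change of scale is a product of small ones, so it can be studied through a flow. The information bottleneck [1] defines coarsening by optimization instead. Given an input $X$ and a relevance variable $Y$, it selects a representation $T$, with $Y-X-T$ a Markov chain, that minimizes

$$I(X;T)-\beta I(T;Y).\tag{1}$$

Objectives of this kind can identify the relevant degrees of freedom of physical models [2, 3]. Nothing in (1), however, suggests that an optimal compression of an optimal compression should be optimal.

Kline and Palmer [4] showed that this does happen in the Gaussian IB of Chechik et al. [5]. Optimal steps with parameters $\beta_1$ and $\beta_2$ compose to an optimal step with parameter

$$\beta_2\circ\beta_1=\frac{\beta_1\beta_2}{\beta_1+\beta_2-1},\tag{2}$$

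so $b(\beta)=\beta/(\beta-1)$ multiplies like a length scale. They identified the encoders with the soft cutoffs of the non-perturbative RG [6, 7], and noticed a resemblance to the Litim regulator [8]. They asked whether the semigroup survives beyond Gaussian statistics. Where it does, a hard IB problem can be solved through many mild compressions.

Most related work concerns successive refinability. This is the weaker requirement that a chain of representations be optimal for the original input, with no condition on the individual steps. It holds for binary and Gaussian examples [9–11], and successive coarsening is explored in Ref. [12]. Gaussian encoders remain optimal when a Gaussian input is observed through a randomly chosen Gaussian channel [13], whereas stable linear encoders are suboptimal for non-Gaussian stable pairs [14]. We know of no earlier result that derives the form of a source from the composition property.

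Here we do so, assuming that the symmetrized mutual information is finite and that predictions change continuously along the flow. We assume no smoothness, linear structure or finite dimension. The composition property then produces Euclidean coordinates on the input, an ordered basis of modes, and Brownian dynamics. It also restricts the composition law to a one-parameter family, in which (2) is the extreme member and characterizes Gaussian channels.

Section II states the results. Section III proves the main theorem, and Section IV derives its consequences. The longer calculations are in the appendices.

## II. SEMIGROUP STRUCTURE WITHOUT GAUSSIAN STATISTICS

All variables take values in standard Borel spaces, and $D$ denotes relative entropy in nats. Let $K_x$ be the law of $Y$ given $X=x$, and write $Kh(x)=\int h\,dK_x$. Throughout the paper we assume

$$J=D(P_{XY}\|P_XP_Y)+D(P_XP_Y\|P_{XY})<\infty .$$

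Equivalently, $J=E\,D(K_X\|K_{X'})$ is finite, where $X'$ is an independent copy of $X$. This holds for nondegenerate Gaussian vectors and for strictly positive laws on finite alphabets.

**Definition.** An *IB flow* is a process $(T_s)_{0\le s<s_*}$, with $T_0=X$ and $I(T_s;Y)>0$, such that:

1. $Y-T_0-T_{s_1}-\dots-T_{s_n}$ is a Markov chain whenever $0<s_1<\dots<s_n$.
2. For all $r<s$, $T_s$ minimizes (1) for the pair $(T_r,Y)$ at some parameter $\beta(r,s)\in(0,\infty)$.

The flow is *continuous* if $E[h(Y)|T_s]$ has a version with continuous paths for every bounded measurable $h$. It is *complete* if $I(T_s;Y)\to0$ as $s\to s_*$. It has a *composition law* if $\beta(q,s)$ is a fixed function of $\beta(q,r)$ and $\beta(r,s)$ for all $q<r<s$.

We write $m^t$ for the law of $Y$ given $T_s=t$, and $m_s$ for the corresponding random measure.

**Theorem 1.** *Let $J<\infty$ and let $(T_s)$ be a continuous IB flow. Then there exist*

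- *a centered statistic $G(X)=(G_1,G_2,\dots)$, with finitely or countably many components and $E|G|^2=J$;*
- *numbers $v_1\ge v_2\ge\dots>0$;*
- *continuous functions $v$ and $Z$, with $v(0)=0$, $Z(0)=1$, $v$ strictly increasing and $Z-v$ nondecreasing,*

*with the following properties. Put $\mu_s=E[G|T_s]$ and $\Sigma_s=\mathrm{diag}\{\min(v(s),v_i)\}$.*

*(a) For almost every pair $x,x'$,*
$$D(K_x\|K_{x'})=\tfrac12|G(x)-G(x')|^2 .$$
*In particular, $G$ is sufficient for $Y$.*

*(b) For $r<s$, the increment $\mu_r-\mu_s$ has law $\mathcal N(0,\Sigma_s-\Sigma_r)$ and is independent of $(T_u)_{u\ge s}$. The component $\mu_{s,i}$ vanishes once $v(s)\ge v_i$. The encoder from $T_r$ to $T_s$ depends on $T_r$ only through $\mu_r$.*

*(c) For $r<s$ and almost every pair of values $t,t'$ of $T_s$,*
$$\beta(r,s)=\frac{Z(s)}{v(s)-v(r)},\qquad D(m^t\|m^{t'})=\frac{|\mu_s(t)-\mu_s(t')|^2}{2Z(s)}.\tag{3}$$

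*(d) If the flow is complete, then $G\sim\mathcal N(0,\mathrm{diag}\{v_i\})$. Moreover $\mu_s$, which carries all the information in $T_s$ about $X$, is equivalent to*
$$\tilde X_i=\sqrt{R_i}\,G_i+\xi_i,\qquad R_i=\Big(\frac1{v(s)}-\frac1{v_i}\Big)_+,\tag{4}$$
*where the $\xi_i$ are independent standard normal noises.*

**Theorem 2.** *Under the hypotheses of Theorem 1:*

*(a) For all $q<r<s$, $\ b(\beta(q,s))\le b(\beta(q,r))\,b(\beta(r,s))$.*

*(b) Equality holds for all $q<r<s$, which is the law (2), if and only if $Y$ has a statistic $F(Y)$, sufficient for $X$, with $F=G+\zeta$. Here $\zeta$ has independent standard normal components and is independent of $X$.*

*(c) The flow has a composition law if and only if $Z=1+av$ for a constant $a\ge1$. The law is then*
$$(\beta_1,\beta_2)\mapsto\frac{\beta_1\beta_2}{\beta_1+\beta_2-a}.\tag{5}$$

No associativity or regularity of the composition law is assumed. The next result shows that every process $\mu$ allowed by Theorem 1, and every law (5), occurs.

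**Theorem 3.** *Let $v_1\ge v_2\ge\dots>0$ be summable. Take the following objects, all independent:*

- *a centered vector $U$ of finite variance, supported on the coordinates with $v_i=v_1$;*
- *standard Brownian motions $B_i$ and standard normal variables $\zeta_i$;*
- *a noise variance $\nu\in(0,\infty]$ with $E[1/\nu]=1$.*

*For $0\le s<v_1$ set*
$$T_{s,i}=U_i+B_i\big((v_i-s)_+\big),\qquad Y=(\nu,\ T_0+\sqrt\nu\,\zeta),\tag{6}$$
*where the second entry of $Y$ is erased if $\nu=\infty$. This is a continuous IB flow with $J<\infty$, $G=T_0$, $v(s)=s$ and $1/Z(s)=E[1/(\nu+s)]$.*

To obtain (5), take $\nu=1/a$ with probability $1/a$, and $\nu=\infty$ otherwise. The Gaussian IB is the case $\nu=1$, $U=0$.

### A. How restrictive is continuity?

Continuity can be checked from the trade-off parameters alone.

**Proposition 1.** *Suppose that for every $s<s_*$ and every $\kappa$, the interval $[0,s]$ can be divided into some number $n\ge2$ of steps, each with $\beta\ge\kappa\log n$. Then the IB flow is continuous.*

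The proof is in Appendix A. The condition holds for any flow that obeys (2) without skipping scales, meaning that $\log b(\beta(0,s))$ is continuous and vanishes as $s\to0$. Indeed, $n$ steps of equal $b$ then have $\beta$ of order $n$.

The logarithmic threshold is sharp. Let $X$ be a uniform bit and $Y$ its output through a binary symmetric channel with crossover probability in $(0,\frac12)$. By Mrs. Gerber's lemma [15], symmetric encoders trace the whole concave upper boundary of the attainable pairs $(I(X;T),I(T;Y))$. Flipping the bit at Poisson times therefore gives an IB flow, and this flow jumps. By Lemma 1(a) below, $\beta(r,s)$ is the divergence between the two laws of $T_r$ given $T_s$, divided by the divergence between the two laws of $Y$ given $T_s$. Hence $n$ equal steps have $\beta$ of order $\log n$.

## III. WHY COMPOSITION FORCES BROWNIAN MOTION

The proof shows that one process is a martingale in both directions of the flow, after a deterministic rescaling. Obtaining Brownian motion from two-sided regression is the idea behind the theory of harnesses [16]. Here the second direction must be extracted from IB optimality.

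We use standard stochastic calculus [17], including Lévy's theorem. It states that a continuous local martingale with deterministic covariation has Gaussian increments with that covariance, independent of its past.

### A. Optimality ties the encoder to the decoder

**Lemma 1.** *Let $T$ minimize (1), with $J<\infty$. Let $\pi^t$ and $m^t$ be the laws of $X$ and $Y$ given $T=t$, and let $\ell^t=\log(dm^t/dP_Y)$. For almost every $t$ the following hold.*

*(a) The function $\ell^t$ is integrable under $P_Y$, under $m^t$, and under $m^{t'}$ for almost every $t'$. Furthermore*
$$d\pi^t/dP_X=e^{\beta K\ell^t}/\mathcal Z,$$
*where $\mathcal Z(x)\in(0,\infty)$ depends only on $K_x$.*

*(b) Whenever $D(\rho\|\pi^t)<\infty$,*
$$\Phi^t(\rho):=D(\rho\|\pi^t)-\beta D(\rho K\|m^t)\ge0 .$$

*(c) For bounded $h$, $\ \log\pi^t(e^{\beta Kh})\le\beta\log m^t(e^h)$. For $h\in L^2(m^t)$,*
$$\mathrm{Var}_{\pi^t}(Kh)\le\beta^{-1}\,\mathrm{Var}_{m^t}(h).\tag{7}$$

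*(d) Let $|h(x)|\le1$ and $K^*h=E[h(X)|Y,T=t]$. Whenever $D(\rho\|\pi^t)<\infty$,*
$$|(\rho-\pi^t)(h-\beta KK^*h)|\le3\sqrt{\Phi^t(\rho)}+(5+2\beta)D(\rho\|\pi^t).$$

Part (a) is the self-consistency equation of Ref. [1]. Parts (b) and (c) are conditional forms of the known link between IB optimality and strong data processing [18, 19]. Appendix A proves all four parts in the present generality.

The lemma applies to every step of a flow, since $J$ decreases under data processing. In particular, the joint law of $(T_r,T_s)$ is equivalent to the product of its marginals. Comparing $T_r$ and $T_s$ as representations of $T_q$ also gives

$$\beta(q,s)\,I(Y;T_r|T_s)\le I(T_q;T_r|T_s)\le\beta(q,r)\,I(Y;T_r|T_s),\qquad q<r<s.\tag{8}$$

These quantities are finite, because comparison with a constant representation gives $I(T_q;T_r)\le\beta(q,r)I(X;Y)$.

### B. The likelihood ratio can be read in both directions

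From now on the flow is continuous. Fix a level $s>0$, and let $P^t$ be the conditional law given $T_s=t$. We define $P^t$ on $Y$ and a countable dense set of levels that includes those under discussion, and extend paths by continuity.

For almost every $t$, the path $r\mapsto m_r(h)$ is $P^t$-almost surely continuous for each $h\in L^1(m^t)$. This holds for a countable dense family of bounded $h$ by hypothesis, and extends by Doob's maximal inequality. The same argument applies without conditioning.

For independent values $t,t'$ of $T_s$, put

$$f=\ell^{t'}-\ell^t,\quad \delta=D(m^t\|m^{t'}),\quad M_r=m_r(f),\quad \beta_r=\beta(r,s),\quad L_r=\beta_rM_r .$$

Statements below hold for almost every pair. We have $\delta>0$ with positive probability, and we ignore pairs with $\delta=0$, for which $f=0$.

As $r$ *decreases*, $M_r$ is a continuous martingale under both $P^t$ and $P^{t'}$. It starts from $-\delta$ under the first law and from $D(m^{t'}\|m^t)$ under the second. On the other hand, Lemma 1(a) and the Markov property give

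$$e^{L_r}=\frac{dP^{t'}}{dP^t}\quad\text{on }\sigma(Y,\,T_q:q\le r).\tag{9}$$

Thus $e^{L_r}$ is a $P^t$-martingale as $r$ *increases*, in the filtration $\mathcal H_r=\sigma(T_q:q\le r)$.

**Lemma 2.** *The function $\beta_r$ is continuous and nondecreasing, and tends to infinity as $r\uparrow s$. Moreover $f\in L^2(m^t)$ and*
$$\mathrm{Var}^t(M_r)=2\delta/\beta_r .\tag{10}$$

*Proof.* By (9), the divergence of $P^t$ from $P^{t'}$ on $\mathcal H_r$ is $\beta_r\delta$, so $\beta_r$ is nondecreasing. As $r\uparrow s$, the two laws of $M_r$ converge to different point masses. Lower semicontinuity of $D$ then gives $\beta_r\to\infty$.

By uniform integrability of $e^L$, both $\beta_r$ and its one-sided limits solve $E^te^{zM_r}=1$. The left side is strictly convex in $z$ and equals one at $z=0$. There is therefore only one positive solution, and $\beta_r$ is continuous.

Write $L=L_0+A-\frac12[A]$, where $A$ is a continuous local martingale for $\mathcal H$ and brackets denote quadratic variation. For stopping times $\tau\le r<s$, Jensen's inequality gives $E^t[L_r|\mathcal H_\tau]\le L_\tau\le e^{L_\tau}$. So the variables $L_\tau$ are uniformly integrable, and localization yields

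$$E^t[A]_r=2E^t(L_0-L_r)=2\delta(\beta_r-\beta_0).$$

Quadratic variation is a limit of sums of squared increments, so it does not depend on the direction of time. Hence $d[M]=\beta_r^{-2}d[A]$. The expected quadratic variation of $M$ over $[r,s]$ is therefore $2\delta\int_{\beta_r}^\infty z^{-2}dz$, which proves (10).

Finally, (9) gives $e^{f(Y)}=E^t[e^{L_0}|Y]$. Thus $f(Y)\ge E^t[L_0|Y]$, which is square integrable by (10). Together with $m^t(e^f)=1$, this gives $f\in L^2(m^t)$. ∎

Lemma 2 fixes the quadratic variation of $M$ on average. The central step is that global optimality fixes it on almost every path.

**Proposition 2.** *There is a dense set of levels $s$, called regular, at which the following hold for almost every pair $t,t'$.*

*(a) The quadratic variation of $M$ over $[r,s]$ equals $2\delta/\beta_r$, $P^t$-almost surely.*

*(b) For $r<s$ and all real $\lambda$, $\ E^t[e^{\lambda L_r}|X]=C_{\lambda,r}\,e^{\lambda L_0}$ for a finite constant $C_{\lambda,r}$.*

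*(c) There is $\psi\in L^2(m^t)$ with mean zero, variance $2\delta$, and $K\psi=Kf+\delta$.*

The proof is in Appendix B. It shows that (10) saturates a Cauchy–Schwarz inequality, which makes $L_r-E^tL_r$ a martingale in increasing $r$.

### C. The retained modes form nested Euclidean spaces

*Proof of Theorem 1.* Put $\eta=1/\beta$ and $\eta(s,s)=0$. For an integrable function $\phi(X)$, write $\phi_r=E[\phi|T_r]$. Spaces of functions are taken modulo constants.

**Step 1: the modes at one level.** Let $s$ be regular and $\phi=Kf$, so that $\phi_r=M_r$. The laws $P^t$ and $P$ are equivalent on $\mathcal H_r$ for $r<s$. Proposition 2(a) therefore holds under $P$ as well.

Draw independent values $t_0,t_1,\dots$ of $T_s$, and let $\mathcal W_s\neq\{0\}$ be the span of the functions $K(\ell^{t_i}-\ell^{t_0})$. Apply Proposition 2(a) to all pairs $t_i,t_j$ and polarize. We obtain a quadratic form $Q_s$ such that, for $\phi\in\mathcal W_s$,

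$$\text{the quadratic variation of $\phi_\cdot$ over $[r,s]$ is } Q_s(\phi)\,\eta(r,s).\tag{11}$$

By Lévy's theorem, these martingales have jointly Gaussian independent increments.

A function of $T_q$ that almost surely equals a function of $T_r$, for $q<r$, is constant. This is because their joint law is equivalent to a product. It follows that $Q_s$ is positive definite and that $\eta(\cdot,s)$ is strictly decreasing. If $\mathcal W_s$ contains $d$ functions orthonormal for $Q_s$, then for $0<r<s$,

$$\infty>I(X;T_r|T_s)\ge\frac d2\log\frac{\eta(0,s)}{\eta(0,s)-\eta(r,s)} .$$

So $\mathcal W_s$ has finite dimension $d(s)$.

The functions $K\ell^{t_i}$ are almost surely dense in the support of their common law in $L^1(P_X)$. Hence $\mathcal W_s$ does not depend on the sample, and $\log(d\pi^{t'}/d\pi^t)\in\mathcal W_s$ for almost every pair.

**Step 2: nesting.** Let $r<s$ be regular, and let $\Psi$ be a basis of $\mathcal W_r$. The law of $\Psi(X)$ has a nondegenerate Gaussian component, so it is equivalent to Lebesgue measure. Proposition 2(b) can be written as an identity of measures on the input space:

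$$C_{\lambda,r}\,e^{\lambda L_0}\pi^t=E^t\big[e^{\lambda L_r}\pi^{T_r}\big].$$

Divide by $\pi^z$, for a typical value $z$ of $T_r$. Each $\log(d\pi^{T_r}/d\pi^z)$ is affine in $\Psi$, so

$$\lambda L_0+\log(d\pi^t/d\pi^z)=c_\lambda(\Psi),$$

where $c_\lambda$ is the logarithm of a Laplace transform. It is convex and finite almost everywhere, hence finite and continuous everywhere. Consequently $c_\lambda=c_0+\lambda(c_1-c_0)$.

Letting $\lambda\to\pm\infty$ shows that $c_1-c_0$ is both convex and concave. Thus $L_0\in\mathcal W_r$, and $\mathcal W_s\subset\mathcal W_r$.

**Step 3: a common clock.** For $\phi\in\mathcal W_s$, we can now apply (11) at both levels:

$$Q_r(\phi)\,\eta(0,r)=Q_s(\phi)\,[\eta(0,s)-\eta(r,s)] .$$

So $Q_r$ and $Q_s$ are proportional on $\mathcal W_s$. There are therefore a Euclidean norm on $\bigcup_s\mathcal W_s$ and numbers $Z(s)>0$ with $Q_s=Z(s)|\cdot|^2$ on $\mathcal W_s$.

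Let $v(r)$ be the quadratic variation over $[0,r]$ associated with a unit vector of $\mathcal W_s$, for any regular $s\ge r$. It does not depend on these choices, and it is continuous and strictly increasing. By (11), $\eta(r,s)=(v(s)-v(r))/Z(s)$ for regular $s$.

Choose a centered orthonormal basis $G_1,G_2,\dots$ such that each $\mathcal W_s$ is spanned by its first $d(s)$ members. Let $s_i$ be the supremum of the regular levels with $d(s)\ge i$, and put $v_i=\lim_{s\uparrow s_i}v(s)$.

**Step 4: discarded modes.** Let $s$ be regular and $i>d(s)$. We claim that $G_i$ is independent of $T_s$. Choose a regular $r<s$ with $G_i\in\mathcal W_r$, and let $\phi=Kf\in\mathcal W_s$.

Since $\phi\perp G_i$, the Gaussian variable $\phi-\phi_r$ is independent of $(T_r,G_i)$. Tilting $P^t$ by $e^{z\phi}$ or by $e^{z\phi_r}$ therefore gives $G_i$ the same law, which we call $\omega_z$. Proposition 2(b) gives $\omega_{\lambda\beta_r}=\omega_{\lambda\beta_0}$ for all $\lambda$.

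Now $\beta_0<\beta_r$, and $\omega_z$ is continuous at zero. Iterating gives $\omega_z=\omega_0$ for all $z$. At $z=\beta_0$, this says that $G_i$ has the same law under $\pi^{t'}$ and $\pi^t$, which proves the claim.

By continuity, $\mu_{s,i}=0$ for all $s\ge s_i$. The covariation of $\mu$ over $[0,s]$ is thus $\Sigma_s$, and Lévy's theorem gives the statement about increments in (b).

**Step 5: monotonicity of $Z-v$.** Let $r<s$ be regular, and take $\phi=Kf$ and $\psi$ from Proposition 2(c). Then $\mathrm{Var}^t\psi=2\delta=Z(s)|\phi|^2$ and $m_r(\psi)=\phi_r+\delta$. Inequality (7), for the step from $X$ to $T_r$, gives

$$\mathrm{Var}(\psi|T_r)\ge\beta(0,r)\,\mathrm{Var}(\phi|T_r)=Z(r)|\phi|^2 .\tag{12}$$

The law of total variance now yields

$$Z(s)\ge v(s)-v(r)+Z(r).\tag{13}$$

This is a form of Stam's Fisher information inequality [20]. Variance decompositions along measure-valued martingales are also used in Ref. [21].

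**Step 6: the geometry of the source.** At a regular level, $d\pi^{t'}/d\pi^t$ is a function of $G_1,\dots,G_{d(s)}$. Given $T_s$, these are independent Gaussians of variance $v(s)$. Hence

$$\beta(0,s)\,\delta=D(\pi^t\|\pi^{t'})=|\mu_s(t)-\mu_s(t')|^2/2v(s),$$

which is the second formula in (3). Averaging over pairs and using data processing gives $E|\mu_s|^2\le JZ(s)$.

Let $s\downarrow0$ through regular levels. Then $Z(s)$ decreases and $E|\mu_s|^2$ increases to $E|G|^2>0$, so $Z(0+)>0$. Rescale the norm so that $Z(0+)=1$. We then have $E|G|^2\le J$.

Continuity of the flow gives $m_s\to K_X$ weakly, for any Polish topology generating the Borel sets. Lower semicontinuity of $D$ gives

$$D(K_X\|K_{X'})\le\tfrac12|G(X)-G(X')|^2 .$$

The two sides have expectations $J$ and $E|G|^2\le J$, so they are equal almost surely. By Pinsker's inequality, $K_x$ is a function of $G(x)$ off a null set: it is the total variation limit of $K_{x_n}$ along any sequence from a fixed typical sample with $G(x_n)\to G(x)$. This proves (a).

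**Step 7: all levels.** By (a) and Step 4, $m_r$ is a function of $\mu_r$. By Lemma 1(a), the encoder from $T_r$ depends only on $m_r$, which completes (b).

For an arbitrary level $s$, the likelihood ratio (9) is thus a function of $\mu_r$. It follows that

$$\beta(r,s)\,\delta=\frac{|\mu_s(t)-\mu_s(t')|^2}{2(v(s)-v(r))}.$$

So $\beta(r,s)(v(s)-v(r))$ does not depend on $r$. Calling it $Z(s)$ proves (c).

By Lemma 2, $I(Y;T_r|T_s)>0$, so (8) shows that $Z/v=\beta(0,\cdot)$ is nonincreasing. Thus $Z$ can only jump downward, and (13) on a dense set excludes that. Hence $Z$ is continuous and (13) holds everywhere.

Finally, suppose the flow is complete. Each $G_i$ equals $Kh$ for a centered $h\in L^1(P_Y)$. Pinsker's inequality and approximation by bounded functions give $\mu_{s,i}=m_s(h)\to0$ in $L^1$ as $s\to s_*$. By (b), $(G,\mu_s)$ is then jointly Gaussian, with $\mathrm{Cov}\,G=\mathrm{diag}\{v_i\}$ and posterior covariance $\Sigma_s$. This is (4), with $\mu_{s,i}=v(s)\sqrt{R_i}\,\tilde X_i$. Since $d\pi^t/dP_X$ is a function of $G$, the value $\mu_s(t)$ determines $\pi^t$. ∎

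## IV. CONSEQUENCES AND INTERPRETATIONS OF THE CLASSIFICATION

### A. The composition law has one free parameter

*Proof of Theorem 2.* Since $Z\ge1+v$, every $\beta$ exceeds one. Equation (3) gives

$$\eta(q,s)=\eta(r,s)+\frac{Z(r)}{Z(s)}\,\eta(q,r).\tag{14}$$

Inequality (13) says that $Z(r)/Z(s)\le1-\eta(r,s)$. Hence $1-\eta(q,s)\ge(1-\eta(q,r))(1-\eta(r,s))$, which is (a).

Equality for all triples is equivalent to $Z=1+v$. If $F=G+\zeta$ is sufficient, then $D(m^t\|m^{t'})=|\mu_s(t)-\mu_s(t')|^2/2(1+v(s))$, so $Z=1+v$. The converse is proved in Appendix C.

For (c), suppose a composition law exists. Consider two pairs $0<r<s$ and $0<r'<s'$ with the same value of $\eta$. We can choose $q,q'$ with $\eta(q,r)=\eta(q',r')>0$. Then (14) gives $Z(r)/Z(s)=Z(r')/Z(s')$. Therefore

$$\frac{Z(s)-Z(r)}{v(s)-v(r)}=\frac{1-Z(r)/Z(s)}{\eta(r,s)}$$

is a function of $\eta(r,s)$ alone.

As a monotone function of $v$, $Z$ has a finite derivative $a$ at some point. The displayed function thus tends to $a$ as $\eta\to0$, so $Z$ has left derivative $a$ at every point. Since $Z$ is continuous, $Z=1+av$, and (13) gives $a\ge1$. Conversely, if $Z=1+av$, then $Z(r)/Z(s)=1-a\eta(r,s)$ and (14) becomes (5). ∎

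This identifies what the scale factor of Ref. [4] rescales. Under (2) we have $b(\beta(r,s))=Z(s)/Z(r)$. By (3), this is the factor by which the divergence between predictions shrinks at a fixed separation in $G$. Under (5), the same role is played by $\beta/(\beta-a)$.

### B. Complete continuous flows have the Litim regulator

A Gaussian coarsening map $\tilde X=AG+\xi$ with unit noise corresponds to the infrared regulator $A^TA$ [4]. In (4), set $k^2=1/v(s)$ and let $q_i^2=1/v_i$ be the inverse propagator of mode $i$. The regulator is

$$R_i=(k^2-q_i^2)\,\Theta(k^2-q_i^2).$$

For Gaussian pairs, this is the regulator of Ref. [4] in the normalization fixed by Theorem 1(a). Theorem 1 shows that every complete continuous flow with $J<\infty$ has this regulator, even when $Y$ is not Gaussian. The Gaussian form of the coarsening map, which soft-cutoff RG adopts for tractability, is here a consequence of composition.

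### C. Continuous flows do not coarsen interactions

As $s\to s_*$, the martingale $\mu_s$ converges to a vector $U$. By Theorem 1(b), $\mu$ is the process (6) run with the clock $v$. The law of $U$ can be any centered finite-variance law, including that of an interacting lattice field. So the semigroup does extend to non-Gaussian sources over a range of scales, even with the law (2).

However, the flow removes only an independent Gaussian component of the source, and $U$ is carried along unchanged. For a complete continuous flow obeying (2), Theorems 1(d) and 2(b) make $(G,F)$ jointly Gaussian. This is the converse of the result of Ref. [4].

Theorem 1 also excludes many sources outright. With $J<\infty$, no continuous flow exists, over any range of scales, if $X$ is countable or $Y$ is finite. In the first case, $G_1$ cannot have a density. In the second, $D(K_x\|K_{x'})$ is bounded in $x$ for almost every $x'$, whereas $G_1$ is unbounded. The second case covers classification problems with finitely many labels.

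## V. CONCLUSION

For sources with finite symmetrized mutual information, we have shown that a continuous family of IB solutions closed under composition acts by removing Brownian increments. Its composition law, if it has one, belongs to the family (5). The Kline–Palmer law singles out Gaussian channels. A complete flow is a Gaussian RG with the Litim regulator, and no flow in this class integrates out the non-Gaussian part of a source.

Three questions remain open here. We have not classified flows with jumps, such as the binary symmetric example. We have not treated $J=\infty$, where the posteriors of different representations need not be equivalent. Finally, for $Z\ne1+v$, Theorem 1(a) constrains the channel and Theorem 3 supplies examples, but we have not listed all channels that occur.

## Appendix A: Derivation of the optimality conditions

*Proof of Lemma 1.* (a) By data processing, the symmetrized information of $(T,Y)$ is finite. So $\ell^t(y)$ is integrable under both $P_{TY}$ and $P_TP_Y$, which gives the integrability claims.

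Set $\mathcal Z(x)=\int e^{\beta K\ell^t(x)}P_T(dt)$. Its logarithm is integrable, because

$$\beta\int K\ell^t(x)\,P_T(dt)\le\log\mathcal Z(x)\le\beta D(K_x\|P_Y).$$

Let $\hat T$ be generated by the encoder $\hat P_x(dt)=e^{\beta K\ell^t(x)}P_T(dt)/\mathcal Z(x)$. The objective (1) at $T$ equals

$$E\,D(P_{T|X}\|\hat P_X)-E\log\mathcal Z .$$

The variational bounds on mutual information give

$$I(X;\hat T)\le E\,D(\hat P_X\|P_T)=\beta E\,\ell^{\hat T}(Y)-E\log\mathcal Z,\qquad I(\hat T;Y)\ge E\,\ell^{\hat T}(Y).$$

So the objective at $\hat T$ is at most $-E\log\mathcal Z$. Optimality forces $P_{T|X}=\hat P_X$, and Bayes' rule gives (a).

(b) Write $\mathrm{Ent}_\pi u=\pi(u\log u)-\pi(u)\log\pi(u)$. Let $u\ge0$ be bounded and let $\mathcal A$ be a measurable set of values of $T$. Append to $T$ a bit $W$ with $P(W=1|x,t)=\epsilon u(x)1_{\mathcal A}(t)$.

Optimality gives $I(X;W|T)\ge\beta I(Y;W|T)$. The outcome $W=0$ contributes $O(\epsilon^2)$ to each side. Divide by $\epsilon$, let $\epsilon\to0$, and vary $\mathcal A$. For almost every $t$ we obtain

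$$\mathrm{Ent}_{\pi^t}u\ge\beta\,\mathrm{Ent}_{m^t}(K^*u).\tag{A1}$$

This holds simultaneously for all nonnegative rational simple functions over a countable generating algebra. It extends to bounded $u$ by approximation, and to $u$ of finite entropy by truncation and lower semicontinuity. Take $u=d\rho/d\pi^t$.

(c) For $\rho\propto e^{\beta Kh}\pi^t$, part (b) gives

$$\log\pi^t(e^{\beta Kh})=\beta\,\rho K(h)-D(\rho\|\pi^t)\le\beta\,[\rho K(h)-D(\rho K\|m^t)]\le\beta\log m^t(e^h).$$

Expanding to second order gives (7) for bounded $h$, and density gives the rest.

(d) Let $u=d\rho/d\pi^t$, $w=K^*u$, $\Phi=\Phi^t(\rho)$ and $\mathcal D=D(\rho\|\pi^t)$. Expectations are conditional on $T=t$. For $|\epsilon|\le\frac12$, put $u_\epsilon=u(1+\epsilon h)$. Then

$$\mathrm{Ent}_{\pi^t}u_\epsilon=E[u_\epsilon\log u]+\mathrm{Ent}_\rho(1+\epsilon h)\le E[u_\epsilon\log u]+2\epsilon^2 .$$

Since $m^t(w)=1$, we also have $\mathrm{Ent}_{m^t}(K^*u_\epsilon)\ge E[u_\epsilon(X)\log w(Y)]$. By (A1),

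$$0\le\Phi+\epsilon\Gamma+2\epsilon^2,\qquad\Gamma=E[hu(\log u-\beta\log w)] .$$

Optimizing over $\epsilon$ gives $|\Gamma|\le3\sqrt\Phi+4\Phi\le3\sqrt\Phi+4\mathcal D$.

Let $e(\alpha,\gamma)=\alpha\log(\alpha/\gamma)-\alpha+\gamma\ge0$. We have

$$u\log u=u-1+e(u,1),\qquad u\log w=w-1+e(u,1)-e(u,w),$$

with $E\,e(u,1)=\mathcal D$ and $E\,e(u,w)\le\mathcal D$. So $\Gamma$ differs by at most $(1+2\beta)\mathcal D$ from

$$E[h(u-1)]-\beta E[h(w-1)]=(\rho-\pi^t)(h-\beta KK^*h).\qquad∎$$

*Proof of Proposition 1.* Let $|h|\le1$ and $\beta=\beta(r,s)$. Lemma 1(c) and Hoeffding's lemma give $E^te^{\beta\lambda(m_r-m_s)(h)}\le e^{\beta\lambda^2/2}$. Doob's inequality, over any countable set of levels, then gives

$$P^t\Big(\sup_{r\le q\le s}|(m_q-m_s)(h)|>\epsilon\Big)\le2e^{-\beta\epsilon^2/2}.\tag{A2}$$

The probability that some step of the partition has oscillation above $2\epsilon$ is at most $2n^{1-\kappa\epsilon^2/2}$. This tends to zero as $\kappa\to\infty$. Hence the paths are almost surely uniformly continuous on countable dense subsets of $[0,s]$. Their continuous extension is a version of the process, since any given level can be added to the countable set. ∎

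## Appendix B: Detailed derivation of the reverse martingale property

*Proof of Proposition 2.*

**Regular levels.** Call $s>0$ regular if, as $r\uparrow s$,

1. $\beta(r,s)\,I(Y;T_r|T_s)$ stays bounded, and
2. $\beta(q,r)\to\beta(q,s)$ for every rational $q\in[0,s)$.

By (10), $m_r$ and $m_s$ differ with positive probability, so $I(Y;T_r|T_s)>0$. Then (8) shows that $\beta(q,\cdot)$ is monotone. The second condition therefore fails at only countably many levels.

For the first, choose functions $|h_j|\le1$, $j\ge1$, that separate probability measures, and set

$$\sigma(s)=\sum_j2^{-j}\,E\,\mathrm{Var}(h_j(Y)|T_s).$$

This function is continuous and strictly increasing. By (7), $\sigma(s)-\sigma(r)\le1/\beta(r,s)$. The quantity $I(T_s;Y)$ is a monotone function of $\sigma(s)$, so it has a finite derivative at almost every value of $\sigma$. At such values the first condition holds, because $I(Y;T_r|T_s)=I(T_r;Y)-I(T_s;Y)$. Regular levels are thus dense.

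**Choice of a sequence.** Fix a regular $s$ and a rational $q\in[0,s)$. For the rest of this appendix, $K$ is the channel from $T_q$ to $Y$, and $\pi^t$, $\Phi^t$ and $K^*$ refer to the step from $T_q$ to $T_s$. For $q<r<s$, let $\rho_r$ be the law of $T_q$ given $T_r$. Put $\mathcal D_r=D(\rho_r\|\pi^{T_s})$ and $\Phi_r=\Phi^{T_s}(\rho_r)$. By (8) and regularity,

$$E\,\mathcal D_r=I(T_q;T_r|T_s)=O(1/\beta_r),$$
$$E\,\Phi_r\le[\beta(q,r)-\beta(q,s)]\,I(Y;T_r|T_s)=o(1/\beta_r).$$

Choose a sequence $r\uparrow s$ along which $\beta_rE^t\Phi_r\to0$ for almost every $t$. By Fatou's lemma, almost every $t$ has a subsequence along which

$$\beta_rE^t\Phi_r\to0,\qquad\sup_r\beta_rE^t\mathcal D_r<\infty .\tag{B1}$$

The same can be arranged for two values of $q$ at once, by adding the corresponding quantities. All limits below are along this subsequence.

Write $\bar L_r=L_r-E^tL_r$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P^t)$. For $g\in L^2(m^t)$, equations (7) and (10) give

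$$|\langle\bar L_r,g(Y)\rangle|=\beta_r\,|\mathrm{Cov}^t(M_r,m_r(g))|\le\sqrt{2\delta}\,\|g\| .$$

Along a further subsequence, $E^t[\bar L_r|Y]$ therefore converges weakly to a centered function $\psi$. Using (10) once more,

$$\|\psi\|^2\le2\delta,\qquad\langle\psi,f\rangle=\lim\beta_r\mathrm{Var}^t(M_r)=2\delta .\tag{B2}$$

**Large increments are negligible.** Let $\Delta_r=M_r+\delta=(m_r-m^t)(f)$. We claim that for each $\epsilon>0$,

$$\beta_rE^t\big[|\Delta_r|\,1_{|\Delta_r|>\epsilon}\big]\to0 .\tag{B3}$$

Split $f=f_1+f_2$ with $f_1$ bounded, and let $\Delta^{(j)}=(m_r-m^t)(f_j)$. Then

$$|\Delta_r|\,1_{|\Delta_r|>\epsilon}\le2\sum_{j=1,2}|\Delta^{(j)}|\,1_{|\Delta^{(j)}|>\epsilon/2}.$$

By (A2), the first term contributes $O(\beta_re^{-c\beta_r})$ to (B3), for some $c>0$. By (7), the second contributes at most $4\|f_2\|^2/\epsilon$. This can be made arbitrarily small because $f\in L^2(m^t)$, and (B3) follows.

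**The limit on functions of $T_q$.** Let $h(T_q)$ be bounded, and put $h^\circ=h-\beta_qKK^*h$. Then

$$\langle\bar L_r,h^\circ\rangle=\beta_rE^t\big[\Delta_r\,(\rho_r-\pi^t)(h^\circ)\big].$$

Use Lemma 1(d) on the event $|\Delta_r|\le\epsilon$, and boundedness of $h^\circ$ on its complement. With Cauchy–Schwarz and (10), this gives

$$|\langle\bar L_r,h^\circ\rangle|\le C\Big(\sqrt{2\delta\,\beta_rE^t\Phi_r}+\epsilon\beta_rE^t\mathcal D_r+\beta_rE^t\big[|\Delta_r|\,1_{|\Delta_r|>\epsilon}\big]\Big).$$

The constant $C$ does not depend on $r$ or $\epsilon$. By (B1) and (B3), the left side tends to zero.

The Markov property gives $\langle\bar L_r,Kg\rangle=\langle\bar L_r,g\rangle$ for functions $g(Y)$. Hence

$$\lim\langle\bar L_r,h\rangle=\beta_q\langle\psi,K^*h\rangle=\langle\beta_qK\psi,h\rangle .\tag{B4}$$

**Saturation.** Taking $h=Kg$ in (B4) gives $\langle\psi,g\rangle=\beta_q\langle K\psi,Kg\rangle$. This holds for bounded $g$, and by density for all $g\in L^2(m^t)$. Apply it with $g=\psi$ and with $g=f$, and use (B2) and (10):

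$$\|\beta_qK\psi\|^2\le2\beta_q\delta,\qquad\langle\beta_qK\psi,\bar L_q\rangle=2\beta_q\delta,\qquad\|\bar L_q\|^2=2\beta_q\delta .$$

It follows that $\|\beta_qK\psi-\bar L_q\|^2\le0$. Thus $\bar L_q=\beta_qK\psi$ and $\|\psi\|^2=2\delta$. At $q=0$ this is (c).

**The reverse martingale.** Equation (B4) now reads $\lim\langle\bar L_r,h\rangle=\langle\bar L_q,h\rangle$. Take rational $q_1<q_2<s$, a bounded $h(T_{q_1})$, and $\tilde h=E[h|T_{q_2}]$. For $r>q_2$, the Markov property gives $\langle\bar L_r,h\rangle=\langle\bar L_r,\tilde h\rangle$. In the limit,

$$\langle\bar L_{q_1},h\rangle=\langle\bar L_{q_2},\tilde h\rangle=\langle\bar L_{q_2},h\rangle .$$

The chain remains Markov under $P^t$, so $\bar L$ is an $\mathcal H$-martingale at rational levels. By $L^2$ continuity, it is one at all levels.

In the notation of Lemma 2, $\bar L_r=L_0+A_r-\frac12[A]_r+\beta_r\delta$. A continuous local martingale of finite variation is constant, so

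$$[A]_r=2\delta(\beta_r-\beta_0).$$

Since $d[M]=\beta_r^{-2}d[A]$, this proves (a). By Lévy's theorem, $L_r-L_0$ is Gaussian and independent of $X$ under $P^t$, which proves (b). ∎

## Appendix C: Derivation of the Gaussian channel from the law (2)

Assume $Z=1+v$. Then (13) is an equality, so (12) is an equality for almost every value of $T_r$. By (7), the conditional operator $K$ has squared norm at most $1/\beta(0,r)=v(r)/Z(r)$ on centered functions. A function attaining this bound is an eigenfunction of $K^*K$. Hence

$$E[\phi|Y,T_r]-\phi_r=\frac{v(r)}{Z(r)}\big(\psi(Y)-\delta-\phi_r\big).$$

The function $\psi$ does not depend on $r$, and the functions $\phi=Kf$ span $\mathcal W_s$.

Fix a sequence of regular levels $r\downarrow0$ that avoids the $s_i$. For each of them there is a regular $s>r$ with $\mathcal W_s=\mathcal W_r$. By linearity, there are functions $F_i(Y)$ such that, along the sequence,

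$$E[G_i|Y,T_r]-\mu_{r,i}=\frac{v(r)}{Z(r)}\,(F_i-\mu_{r,i}),\qquad i\le d(r).\tag{C1}$$

Different choices of $s$ give the same $F_i$, because (C1) at any one small level determines it.

Fix $r$ in the sequence, and let $d=d(r)$ and $F^{(d)}=(F_1,\dots,F_d)$. The vector $\mu_r$ has a positive density on $\mathbb R^d$. Write $dK_x/dP_Y=p(G(x),y)$. Then $dm_r/dP_Y=p_r(\mu_r,y)$, where

$$p_r(\mu,y)=\int p(g,y)\,\mathcal N(\mu,\Sigma_r)(dg).$$

For almost every $y$, this Gaussian convolution is finite and positive for almost every $\mu\in\mathbb R^d$. It is therefore smooth and positive for all $\mu$. Differentiating under the integral shows that $v(r)\nabla_\mu\log p_r$ is the left side of (C1). Integrating in $\mu$ gives

$$p_r(\mu,y)=c(y)\exp\big(-|F^{(d)}(y)-\mu|^2/2Z(r)\big).$$

This factorization makes $Y$ and $T_r$ conditionally independent given $F$.

The function $p_r(\mu,\cdot)$ integrates to one for almost every $\mu$. By uniqueness of Laplace transforms, the image of the measure $c\,P_Y$ under $F^{(d)}$ is a multiple of Lebesgue measure. Thus, given $T_r$, the vector $F^{(d)}$ has law $\mathcal N(\mu_r,Z(r)I)$.

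Now let $r\downarrow0$. Continuity of the flow, applied to the functions $e^{iz\cdot F}$ with $z$ finitely supported, shows that $F$ has law $\mathcal N(G,I)$ given $X$. Since $\mu_r\to G$ in probability, $Y$ and $G$ are conditionally independent given $F$. Since $Y-G-X$ is a Markov chain, $F$ is sufficient for $X$. This completes the proof of Theorem 2(b). ∎

## Appendix D: Optimality of the explicit flows

We use the following consequence of Gross's logarithmic Sobolev inequality [22]. Suppose an input law $\pi$ and a channel $K$ describe independent jointly Gaussian pairs whose squared correlations are at most $\theta$. Then

$$D(\rho K\|\pi K)\le\theta\,D(\rho\|\pi)\quad\text{for all }\rho .\tag{D1}$$

For equal correlations, this is entropy decay along the Ornstein–Uhlenbeck semigroup. Smaller correlations follow by data processing, and countably many pairs by monotone limits. The argument below parallels the classical proof that the Shannon lower bound is tight for sources with a Gaussian component.

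*Proof of Theorem 3.* The Markov property follows from independence of Brownian increments. Since $E[1/\nu]=1$, we have $D(K_x\|K_{x'})=\frac12|x-x'|^2$, and so $J=E|T_0|^2<\infty$.

Fix $r<s$. Let $\pi=\mathcal N(0,\Sigma_s-\Sigma_r)$, and let $K$ be the channel from $T_r$ to $Y$. Given $\nu$, this channel adds noise of covariance $\Sigma_r+\nu I$. Under the input law $\pi$, the squared correlations are

$$\frac{\min(s,v_i)-\min(r,v_i)}{\nu+\min(s,v_i)}\le\frac{s-r}{\nu+s}.$$

Set $1/\beta=(s-r)E[1/(\nu+s)]$. Averaging (D1) over $\nu$ gives

$$\Phi(\rho):=D(\rho\|\pi)-\beta D(\rho K\|\pi K)\ge0 .$$

Equality holds when $\rho$ is a translate of $\pi$ along the coordinates with $v_i>s$. The laws of $T_r$ given $T_s$ are such translates. By convexity, $D(P_{T_r}\|\pi)\le E|T_s|^2/2(s-r)<\infty$.

For any representation $T$ of $T_r$ with $I(T_r;T)<\infty$, the chain rule gives

$$I(T_r;T)-\beta I(T;Y)=E\,\Phi(P_{T_r|T})-\Phi(P_{T_r})\ge-\Phi(P_{T_r}),$$

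with equality for $T=T_s$. So $T_s$ is optimal. Finally, $\beta\ge1/(s-r)$, and Proposition 1 gives continuity. ∎
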